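# Instability of non-integer cavity fields in random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature cavity solutions of random $k$-SAT with finitely many steps of replica symmetry breaking and finite Parisi parameters, for every $k\ge2$ and every clause density. Montanari, Parisi and Ricci-Tersenghi took non-integer cavity fields as evidence that a one-step solution is wrong, and asked whether there are instabilities more dangerous than the one measured by their parameter $\lambda$. We prove that every solution with non-integer fields is unstable, and that the true ground-state energy lies strictly above its variational value. For an integer solution that is linearly stable within its own ansatz, we prove that $\lambda\le1$ is equivalent to linear stability against all splittings of the states, with any number of further steps and arbitrary real fields. An example shows that the first result fails for general locally tree-like formulae.

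## I. INTRODUCTION

The zero-temperature cavity equations of an optimization problem with integer costs have solutions of two kinds. In the first, the cavity fields are integers, as differences of ground-state energies ought to be. In the second, they take fractional values or fill an interval. Solutions of the second kind appeared in the early replica calculations for $k$-SAT [2], where they improve on the integer ones. They have long been read as a symptom of missing replica symmetry breaking (RSB) [3–5].

Montanari, Parisi and Ricci-Tersenghi [1] carried this reading over to one-step (1RSB) solutions. Building on Ref. [6], they computed a parameter $\lambda$ that exceeds one when the states of the integer solution tend to split. They found numerically that non-integer fields appear at about the same point, and argued that the two thresholds coincide if a certain subspace is the dominant one. Their phase boundary could therefore be improved in two ways. A solution with non-integer fields might be stable, or even exact, and so extend the 1RSB phase. Alternatively, as their closing paragraph asks, a perturbation outside their subspace might become unstable earlier.

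Every finite-step ansatz is now known to bound the ground-state energy from below [7,8], and the supremum of these bounds, with real fields, is exact [9]. One step locates the satisfiability threshold [10,11]. The rigorous work closest to ours is that of Bartha, Sun and Zhang [12]. For regular NAE-SAT with large $k$, in a range of densities beyond the instability, they improve on the integer 1RSB solution by a two-step perturbation. These results do not say whether a solution with non-integer fields can be stable or exact.

We work with the usual random $k$-SAT ensemble, which has Poisson degrees and unbiased signs. For all $k\ge2$, all densities, and any finite number $r\ge1$ of steps with finite Parisi parameters, we prove the following.

* Every solution with non-integer fields has $\lambda>1$ (Theorem 3). No smallness or regularity of the non-integer part is assumed.
* The ground-state energy lies strictly above the value of every ansatz other than an integer solution with $\lambda\le1$ (Theorem 4).
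* At an integer solution, allowing real fields and arbitrary further splittings changes the top of the stability spectrum from its value $\rho_{\mathbb Z}$ within the integer ansatz to exactly $\max(\rho_{\mathbb Z},\lambda)$ (Theorem 2).
* Real fields gain at most as much as one more step with integer fields (Theorem 1).

The positivity that we use at clauses is the one behind interpolation [7,8]. At variables we use a reflection argument. One of its consequences, convexity of the site term and the resulting ascent of the cavity iteration, was proved for survey propagation by Achlioptas and Vorobyev [13]. Ref. [14] has a related convexity for Gaussian models.

Section II sets up the variational bound and its Hessian. Section III treats integer solutions. Section IV treats non-integer ones and gives the example. Appendix A proves the positivity formulae, and Appendix B contains an expansion at large Parisi parameter.

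## II. THE GENERAL APPROACH

### A. The variational bound

The formula has $N$ variables and a Poisson number, of mean $\alpha N$ with $\alpha>0$, of independent uniformly random $k$-clauses. Let $e(\alpha)$ be the limit of the expected minimum number of violated clauses per variable. Put $\kappa=k(k-1)\alpha$.

Fix $r\ge1$ and Parisi parameters $0=y_0<y_1<\dots<y_r=y<\infty$. A violated clause costs 1 here and 2 in Ref. [1], so $y$ corresponds to $2\mu$ there.

A 0-step *survey* is a number, and an $(l+1)$-step survey is a probability measure on $l$-step surveys. An $r$-step survey $\xi^0$ generates a field $\xi^r$ by drawing $\xi^l$ from $\xi^{l-1}$ for $l=1,\dots,r$. Let $X$ be a bounded function of the fields generated independently by finitely many surveys. Define

$$X_r=X,\qquad X_{l-1}=-\frac1{y_l}\log \mathsf E_l\,e^{-y_lX_l},\qquad R(X)=X_0, \tag{1}$$

where $\mathsf E_l$ averages the $l$-th draws. We write $\mathsf E$ for the average over all draws. The symbol $\mathbb E$ also averages over surveys, degrees and signs.

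Take a random survey of a field $h\in[-1,1]$ and an independent uniform sign $J$, both chosen before the draws. The cost of making a literal true is $x=(Jh)_+$. The law $P$ of the survey of $x$ is called a *trial*. It is *integer* if $x\in\{0,1\}$ almost surely. Trials form a convex set, which contains the equal mixture of the zero survey with any law of $[0,1]$-valued surveys.

A clause that is not otherwise satisfied costs the minimum of 1 and its *inputs* $x_j$. Unless stated otherwise, inputs are generated by independent surveys of law $P$. A *star* is a variable with $D\sim\mathrm{Poisson}(k\alpha)$ clauses. Clause $a$ has a uniform sign $J_a$ and $k-1$ inputs, whose minimum is $u_a$. The energy of the star, minimized over the variable, is

$$X^\star=\tfrac12(S-|H|),\qquad S=\sum_a u_a,\qquad H=\sum_aJ_au_a. \tag{2}$$

The variational energy is

$$\Phi(P)=\mathbb E\,R(X^\star)-(k-1)\alpha\,\mathbb E\,R\Big(\min_{j\le k}x_j\Big). \tag{3}$$

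We use one result from the literature: for every trial and all Parisi parameters,

$$\Phi(P)\le e(\alpha). \tag{4}$$

This is the interpolation bound [7,8]. See Theorem 2.2 of Ref. [9], where our average over surveys is the limit of a first Parisi parameter tending to zero.

*Reweighting* by $X$ means multiplying the law of the $l$-th draws by $e^{-y_l(X_l-X_{l-1})}$. The product of these factors is the probability density $W(X)e^{-yX}$, where

$$W(X)=\exp\sum_{l=0}^{r-1}(y_{l+1}-y_l)X_l,\qquad \frac{d}{ds}R(X+sG)\Big|_{s=0}=\mathsf E\big[W(X)e^{-yX}G\big]. \tag{5}$$

We have $W\ge1$ when $X\ge0$. Changing $X$ by at most $c$ changes $W$ by a factor of at most $e^{yc}$.

A *system* is a finite family of surveys together with an energy $V$ and an output $v$, both functions of the fields. After reweighting by $V$, the nested conditional laws of $v$ form its *output survey*. Suppose that $G$ and $\Psi$ depend only on $v$ and on inputs outside the system. Backward induction in Eq. (1) gives

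$$(V+G)_l=V_l+\widetilde G_l, \tag{6}$$

where a tilde means that $v$ is generated by the output survey. Differentiating the case $l=0$ in the direction $e^{yG}\Psi$ gives

$$\mathsf E\big[W(V+G)e^{-yV}\Psi\big]=\widetilde{\mathsf E}\big[\widetilde W(G)\Psi\big]. \tag{7}$$

Let $\mathsf TP$ be the law of the output survey of a star, with $v=\min(1,H_+)$. By sign symmetry it is a trial. We call $P$ a *solution* if it satisfies the cavity equation $\mathsf TP=P$.

### B. The stability parameter

An *$n$-chain* has clauses $0,\dots,n$ and variables $1,\dots,n$. Variable $i$ enters clauses $i-1$ and $i$ with independent uniform signs, and carries its own star. Each of the $n+1$ clauses has $k-2$ side inputs. Two end inputs $t,t'\in[0,1]$ enter clauses $0$ and $n$. With all other fields fixed, the minimal energy is

$$X(t,t')=\min_{i,j\in\{0,1\}}\ell_{ij},\qquad \ell_{ij}=a_{ij}+it+jt'. \tag{8}$$

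Here $a_{ij}=X(1-i,1-j)$ is the energy when the end literals have truth values $i,j$. Raising either index lowers $a_{ij}$ by an amount in $[0,1]$.

The effective coupling of the two ends is $\Delta=a_{00}+a_{11}-a_{01}-a_{10}$. The regions where the different $\ell_{ij}$ are minimal are separated by horizontal and vertical edges and, if $\Delta\ne0$, by one diagonal segment $\Gamma\subset[0,1]^2$. This segment has slope $\operatorname{sgn}\Delta$, and on it $t$ runs between $a_{00}-a_{10}$ and $a_{01}-a_{11}$. Hence $\int_\Gamma dt=|\Delta|$, and $\Gamma$ is the support of $\partial_t\partial_{t'}X$.

Feed both ends with surveys of law $P$, and set

$$\Lambda_n=\kappa^n\,\mathbb E\big[W(X)e^{-yX}|\Delta|\big],\qquad \lambda(P)=\limsup_{n\to\infty}\Lambda_n^{1/n}. \tag{9}$$

The choice of end inputs is immaterial. Any two energies lying between $a_{11}$ and $a_{11}+2$ have weights $We^{-yX}$ within a factor $e^{4y}$ of each other. We call this the *end estimate*.

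For integer $P$, the number $|\Delta|\in\{0,1\}$ indicates whether a change $0\leftrightarrow1$ at one end reaches the other. For $r=1$, Eq. (9) is then the ensemble stability parameter of Ref. [1], written as a sum over paths as in Ref. [15].

### C. The Hessian

A *positive kernel* is a function of two arguments of the form $\int\psi_z(\cdot)\psi_z(\cdot)\,\pi(dz)$, with $\psi_z\ge0$ and $\pi$ a positive measure. The next lemma is proved in Appendix A.

**Lemma 1.** (a) *There are a probability measure $\pi$ and functions $0\le\chi_z\le1$ such that, for any number of $[0,1]$-valued surveys $\xi_j$,*

$$R\Big(\min_jx_j\Big)=\int\prod_j\chi_z(\xi_j)\,\pi(dz).$$

*The transform $\widehat P(z)=\int\chi_z\,dP$, given $\pi$-almost everywhere, determines $P$.*

(b) *Join two independent systems by $X=V+V'+G$. Suppose that $G=\frac12(|v|+|v'|-|v-v'|)$, or that $G$ is the cost of a clause with inputs $v,v'$ and with further inputs whose draws are held fixed. Then $X_l-V_l-V'_l$ for $l<r$, and $W(X)$, are positive kernels in the two systems taken with their draws.*

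Part (b) applies to a star with two extra clauses by a *reflection*. Divide the Poisson clauses into two independent Poisson halves, give each half one extra clause, and reverse all signs in the second half. This reversal preserves the law of the signs. If $H,H'$ are the resulting fields, the energy is

$$\tfrac12(S-|H|)+\tfrac12(S'-|H'|)+\tfrac12\big(|H|+|H'|-|H-H'|\big). \tag{10}$$

In particular, the first term of Eq. (3) is convex in the law of the survey of $u_a$. Its second derivative is $(k\alpha)^2$ times $\mathbb E R$ of (10), integrated against the same signed measure of mass zero for each extra clause. The terms involving only one half vanish, and the rest is an integral of squares.

For finite signed measures $\delta,\delta'$ of mass zero on $[0,1]$-valued surveys, put

$$B(\delta,\delta')=\int\widehat\delta\,\widehat{\delta'}\,\widehat P^{\,k-2}\,d\pi,\qquad L\delta=\kappa\int Q_\xi\,\delta(d\xi).$$

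Here $Q_\xi$ is the law of the output survey of a star with one extra clause, one of whose inputs has survey $\xi$. The operator $L$ is the linearized cavity map, and it is bounded in total variation. Removing variables from the ends of a chain by Eq. (6) gives

$$B(L^i\delta,L^j\delta')=\kappa^n\iint\mathbb E\,R(X)\,\delta(d\xi)\,\delta'(d\xi'),\qquad n=i+j, \tag{11}$$

where $X$ is the energy of the $n$-chain with end surveys $\xi,\xi'$. Thus $L$ is symmetric for $B$. By reflection, $B(\delta,L\delta)\ge0$. Differentiating Eq. (3) twice at a solution gives

$$\Phi(P+s\delta)=\Phi(P)+\tfrac12\kappa s^2B\big(\delta,(L-1)\delta\big)+O(s^3). \tag{12}$$

On an $L$-invariant space of perturbations, let $\rho$ be the least nonnegative number such that $B(\delta,L\delta)\le\rho B(\delta,\delta)$ for all $\delta$. The solution is *stable* in that space if $\rho\le1$. Cauchy–Schwarz for $B$ and for $B(\cdot,L\cdot)$ shows that $b_n=B(\delta,L^n\delta)$ is log-convex. The ratios $b_{n+1}/b_n$ therefore increase, and those with even $n$ are Rayleigh quotients. It follows that

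$$b_n\le\rho^nb_0,\qquad \rho=\sup_\delta\limsup_n b_n^{1/n}. \tag{13}$$

For integer $P$, write $\rho_{\mathbb Z}$ for the value of $\rho$ on measures carried by integer $r$-step surveys.

Since $P+s\delta$ need not be a trial for any $s\ne0$, the next statement does not follow from Eq. (12) alone.

**Lemma 2.** *If $P$ maximizes $\Phi$ over all trials with the given Parisi parameters, then $P$ is a solution and $\rho\le1$ on the space of all mass-zero measures. If $P$ maximizes $\Phi$ over integer trials, then $P$ is a solution and $\rho_{\mathbb Z}\le1$.*

*Proof.* The two cases have the same proof. Let $Q=\mathsf TP$. By convexity, Eq. (6) and Lemma 1(a), replacing $P$ by $Q$ increases the first term of Eq. (3) by at least $k\alpha\int\widehat Q(\widehat Q^{k-1}-\widehat P^{k-1})\,d\pi$. Hence

$$\Phi(Q)-\Phi(P)\ge\alpha\int\Big(\widehat Q^k-k\widehat Q\widehat P^{k-1}+(k-1)\widehat P^k\Big)d\pi .$$

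The integrand is positive wherever $\widehat Q\ne\widehat P$ and zero elsewhere. So $Q=P$.

Let $\mathcal C$ be the convex cone, closed in total variation, generated by the differences $Q-P$ as $Q$ ranges over trials. By Eq. (12), $B(\delta,(L-1)\delta)\le0$ on $\mathcal C$.

We claim that $L\mathcal C\subset\mathcal C$. Conditioning on the degree gives $P=\sum_dp_dP_d$, with Poisson weights $p_d>0$ and trials $P_d$. Then

$$p_d(P-P_d)=\sum_{d'\ne d}p_{d'}(P_{d'}-P)\in\mathcal C .$$

For a trial $Q$, the law $Q'=\int Q_\xi\,Q(d\xi)$ is a trial, and

$$L(Q-P)=\kappa(Q'-P)+\kappa\sum_{d\ge1}p_{d-1}(P-P_d)\in\mathcal C .$$

Now put $\delta_s=e^{s(L-1)}\delta$ and $\mathcal N(s)=B(\delta_s,\delta_s)$ for $s\ge0$. If $\delta\in\mathcal C$, then $\delta_s\in\mathcal C$, so $\mathcal N$ is nonincreasing. Every mass-zero measure is a multiple of a difference of two trials, and hence lies in $\mathcal C-\mathcal C$. Thus $\mathcal N$ is bounded for every $\delta$. It is also convex, since $\mathcal N''=4B((L-1)\delta_s,(L-1)\delta_s)$. Therefore $\mathcal N'(0)=2B(\delta,(L-1)\delta)\le0$. ∎

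## III. EVALUATION OF THE STABILITY CONDITION

### A. Real fields as a limit of one more step

For $t\in[0,1]$ and $Y>0$, let $\sigma_Y(t)$ be the law on $\{0,1\}$ with weights

$$\sigma_Y(t)(x)=\frac{e^{-Yt(1-x)}}{1+e^{-Yt}}. \tag{14}$$

Let $e_r$ be the supremum of $\Phi$ over $r$-step trials and their Parisi parameters. Let $e_r^{\mathbb Z}$ be the same supremum over integer trials.

**Theorem 1.** *For all $k\ge2$, $\alpha>0$ and $r\ge1$, we have $e_r^{\mathbb Z}\le e_r\le e_{r+1}^{\mathbb Z}$.*

*Proof.* Add a step with parameter $Y>y$, in which $h$ is replaced by $\operatorname{sgn}h$ times a draw from $\sigma_Y(|h|)$. This produces an integer trial. A zero input stays zero, and an input $t>0$ becomes a draw from $\sigma_Y(t)$. As a function of its $n$ positive inputs, the energy of a star or a clause satisfies

$$X(t_1,\dots,t_n)=\min_{x\in\{0,1\}^n}\Big\{X(x)+\sum_jt_j(1-x_j)\Big\}.$$

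So $\mathsf E_{r+1}e^{-YX}$ is within a factor $2^n$ of $e^{-YX(t_1,\dots,t_n)}$, and $\Phi$ changes by at most $2\kappa\log2/Y$. Let $Y\to\infty$. ∎

### B. The most dangerous subspace

An $r$-step solution is also an $r'$-step solution for any further parameters $y<y_{r+1}<\dots<y_{r'}$, with fields that do not change after step $r$. Perturbations in these larger spaces describe the splittings of states.

**Theorem 2.** *Let $P$ be an integer $r$-step solution. Then $\rho=\max(\rho_{\mathbb Z},\lambda)$ in each of the following spaces:*

1. *integer surveys with one further step, for any $y_{r+1}=Y>y$;*
2. *real surveys with no further step;*
3. *real surveys with any finite number of further steps.*

The first two spaces contain the two perturbations examined in Ref. [1].

*Proof.* Each space contains the integer $r$-step surveys, so $\rho\ge\rho_{\mathbb Z}$.

*The bound $\rho\ge\lambda$.* Let $\xi_Y$ be the survey whose only random draw is from $\sigma_Y(\frac12)$ at step $r+1$. Let $\xi_y$ instead draw from $\sigma_y(\frac12)$ at step $r$, and let $\xi_\infty$ be the constant $\frac12$. For $Y\in(y,\infty]$, let $\delta$ be the unit mass at $\xi_Y$ minus the unit mass at $\xi_y$.

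The mean of $e^{-Yx}$ under $\sigma_Y(\frac12)$ is $e^{-Y/2}$. So each of these surveys acts as the constant $\frac12$ on an energy that is affine in that input with slope 0 or 1.

Fix the side fields of a chain, which are integers, and write $X=X(\frac12,\frac12)$. If $\Delta=0$, the energy (8) is affine with slopes 0 or 1. If $|\Delta|=1$, two of the $\ell_{ij}(\frac12,\frac12)$, differing in both indices, equal $X$, and the other two equal $X+\frac12$. Averaging over the end draws as in Eq. (1) therefore gives the effective energy $X-c_Y|\Delta|$ for the pair $(\xi_Y,\xi_Y)$, and $X-c_y|\Delta|$ for each of the other three pairs. Here

$$c_Y=-\frac1Y\log\frac{1+e^{-Y/2}}2,\qquad c_\infty=0,$$

which is strictly decreasing in $Y$. By Eqs. (5) and (11) and the end estimate,

$$B(\delta,L^n\delta)=\kappa^n\,\mathbb E\big[R(X-c_Y|\Delta|)-R(X-c_y|\Delta|)\big]\ge(c_y-c_Y)e^{-4y}\Lambda_n .$$

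Now apply Eq. (13). Finite $Y$ covers the first space, and $Y=\infty$ covers the other two.

*The upper bound.* Consider any survey with $r'\ge r$ steps and field $x$. After $r$ draws, Eq. (1) assigns it an effective value $x_r\in[0,1]$. Replace the remaining draws by a variable $\bar x\in\{0,1\}$, drawn as part of step $r$, for which $e^{-y\bar x}$ has conditional mean $e^{-yx_r}$. This defines a map $\Pi$ to integer $r$-step surveys.

For a chain with arbitrary end surveys, compare $X_r$ with the effective energy $\bar X$ obtained by averaging $e^{-yX(\bar x,\bar x')}$ over $\bar x,\bar x'$. If $\Delta=0$, the energy is affine with slopes 0 or 1, so $X_r=\bar X$. In every case both lie between $a_{11}$ and $a_{11}+2$. Hence $|X_r-\bar X|\le2|\Delta|$. Interpolating between them with Eq. (5) gives

$$\big|B(\delta,L^n\delta)-B(\Pi\delta,L^n\Pi\delta)\big|\le2e^{4y}\|\delta\|^2\Lambda_n ,$$

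where $\|\delta\|$ is the total variation norm. Equation (13) yields $\rho\le\max(\rho_{\mathbb Z},\lambda)$. ∎

By Lemma 2, the best integer trial at given Parisi parameters is therefore stable against all splittings if and only if $\lambda\le1$. The proof also explains why the two calculations of Ref. [1] agree: the non-integer perturbation is the case $Y=\infty$ of the two-step one.

## IV. ON SOLUTIONS WITH NON-INTEGER FIELDS

**Theorem 3.** *Let $k\ge2$, $\alpha>0$ and $0<y_1<\dots<y_r<\infty$. Every $r$-step solution that is not integer has $\lambda>1$.*

A non-integer field has at least one non-integer input, and sometimes several. This suggests that perturbations multiply. The obstacle is ties: if two inputs of a clause share the minimum, raising one of them has no effect. We will follow raised and lowered fields together, and use reflection to show that the gain for the lowered ones pays for this loss.

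### A. Reduction to chains of length one

Let $g^\pm(x,t)\ge0$ be bounded functions. Feed the ends of an $n$-chain with surveys of law $P$, and let $x,x'$ be the fields they generate. With $W$ computed from the energy $X(x,x')$, define

$$m_n=\kappa^n\,\mathbb E\Big[W\sum_{\epsilon=\pm}\int_\Gamma e^{-yX(t,t')}\,g^\epsilon(x,t)\,g^{\epsilon\operatorname{sgn}\Delta}(x',t')\,dt\Big]. \tag{15}$$

**Lemma 3.** *If $m_1>m_0$, then $\lambda>1$.*

*Proof.* Cut a chain of length $i+j$ at clause $i$. Then

$$X(t,t')=V(t)+V'(t')+\min\big(v(t),v'(t'),c\big),$$

where $V,V'$ and $v,v'$ are the energies and outputs of the two arms, and $c$ is the minimum of 1 and the side inputs of that clause. The map $v$ is a composition of truncations, translations and sign changes. It therefore has slope $\dot v=\pm1$ on at most one interval and is constant on either side.

Up to its endpoints, $\Gamma$ is the set where $v(t)=v'(t')<c$ and both slopes are nonzero. Its slope is $\dot v\dot v'$. For an arm of length $i$, put

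$$F_i^\epsilon(s)=\kappa^ie^{-yV(t)}g^{\epsilon\dot v(t)}(x,t)$$

if $s=v(t)$ at a point of nonzero slope, and $F_i^\epsilon(s)=0$ otherwise. Define $F_j'$ likewise for the other arm. Then

$$m_{i+j}=\mathbb E\Big[W\sum_\epsilon\int_0^ce^{-ys}F_i^\epsilon(s)\,F_j'^{\,\epsilon}(s)\,ds\Big].$$

Given the side inputs of the cut clause with all their draws, the arms are independent and $W$ is a positive kernel by Lemma 1(b). Cauchy–Schwarz gives $m_n^2\le m_0m_{2n}$. Hence $m_0>0$, and $m_n\ge m_0(m_1/m_0)^n$ whenever $n$ is a power of two. Since $m_n$ is at most a constant times $\Lambda_n$, we get $\lambda\ge m_1/m_0$. ∎

### B. Proof of Theorem 3

Let $w(x)=\operatorname{dist}(x,\mathbb Z)$ and $\phi(x)=e^{-yx/2}w(x)$. For small $\eta>0$, choose

$$g^\epsilon(x,t)=e^{yt/2}\gamma^\epsilon(x,t),\qquad \gamma^\epsilon(x,t)=\phi(x)\,\mathbf 1\{0<\epsilon(t-x)<\eta\}.$$

Below, $C$ and $c_1,c_2,\dots$ are positive constants independent of $\eta$.

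For a clause of a star with inputs $x_1,\dots,x_{k-1}$ and minimum $u$, let $u^{(j)}$ be the minimum of 1 and the inputs other than $x_j$. Define, for real $t$,

$$f^\epsilon(t)=\sum_j\gamma^\epsilon(x_j,t)\,\mathbf 1\{0<t<u^{(j)}\},\qquad f_*^\epsilon(t)=\gamma^\epsilon(u,t).$$

Thus $f$ describes perturbations of the inputs that pass through the clause, while $f_*$ perturbs its output directly.

*Step 1: a positive form.* Write $S_a,H_a$ for the sums (2) without clause $a$, and $S_{ab},H_{ab}$ for the sums without $a$ and $b$. For linear combinations $F,F'$ of $f$ and $f_*$, put

$$\mathcal A(F,F')=\mathbb E\Big[W(X^\star)\sum_{a\ne b}e^{-yS_{ab}/2}\sum_{s=\pm}\int F_a^{sJ_a}(t)\,F_b'^{\,-sJ_b}(t')\,dt\Big], \tag{16}$$

where $t'$ is determined by $J_at+J_bt'+H_{ab}=0$, and $F_a$ means $F$ evaluated on clause $a$. The expectation is finite because $W\le e^{yD}$.

For a Poisson star, the sum over $a\ne b$ amounts to adding two clauses and multiplying by $(k\alpha)^2$. Apply the reflection (10), and let $S_{(1)},H_{(1)}$ and $S_{(2)},H_{(2)}$ be the sums over the two Poisson halves. The constraint becomes

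$$J_at+H_{(1)}=J_bt'+H_{(2)}=:\theta,$$

and the two labels become $sJ_a$ and $sJ_b$. For fixed $s$ and $\theta$, the integrand of $\mathcal A(F,F)$ is the positive kernel $W$, times $e^{-yS_{(1)}/2}F_a^{sJ_a}(J_a(\theta-H_{(1)}))$, times the same function of the second half. So $\mathcal A$ is symmetric and nonnegative.

In a 1-chain, $\Gamma$ is the part of the line $J_at+J_bt'+H_{ab}=0$ on which each end input is smaller than the side inputs of its clause. Its slope is $-J_aJ_b$, and on it $X=\frac12(t+t'+S_{ab})$. Therefore

$$\mathcal A(f,f)=\kappa m_1. \tag{17}$$

*Step 2: the cavity equation.* Put $z_a=-J_aH_a$ and $\bar F(\tau)=F^-(\tau)+F^+(\tau+\eta)$. For weights $\omega_a$, define

$$\mathcal K(F,\omega)=\mathbb E\Big[W(X^\star)\sum_ae^{-yS_a/2}\,\omega_a\int_{z_a-\eta}^{z_a}\bar F_a(\tau)\,d\tau\Big].$$

We use the two weights

$$\omega_a=\sum_{b\ne a}w(u_b),\qquad \omega_a^0=w(z_a)\,\mathbf 1\{0<z_a<1\}.$$

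Since $w$ is even and subadditive, $\omega\ge\omega^0$. We claim that

$$\mathcal A(F,f_*)=\mathcal K(F,\omega),\qquad \kappa m_0=\mathcal K(f,\omega^0). \tag{18}$$

The first identity follows from Eq. (16), because

$$-sJ_b(t'-u_b)=sJ_a(t-z_a),\qquad e^{-yS_{ab}/2}\phi(u_b)=e^{-yS_a/2}w(u_b).$$

For the second, let $G=\min(x_0,x_1,\dots,x_{k-1})$. Summing Eq. (15) over the $k-1$ choices of the second end gives

$$(k-1)m_0=\mathbb E\Big[W(G)\,\phi(x_0)\int_{x_0-\eta}^{x_0}\bar f(\tau)\,d\tau\Big].$$

Because $P=\mathsf TP$, we may generate $x_0$ as the output $\min(1,(z_a)_+)$ of a star, to which the present clause is added as clause $a$. That star has energy $V=\frac12(S_a-|z_a|)$, and $V+G=X^\star$. Equation (7) replaces $W(G)$ by $W(X^\star)e^{-yV}$, and

$$e^{-yV}\phi(x_0)=e^{-yS_a/2}\omega_a^0 .$$

Multiplication by $k\alpha$ turns the added clause into the sum over $a$. This proves Eq. (18).

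Expanding $\mathcal A(f-f_*,f-f_*)\ge0$ and using Eqs. (17) and (18), we obtain

$$\kappa(m_1-m_0)\ge\mathcal K(f,\omega-\omega^0)+\mathcal K(f-f_*,\omega). \tag{19}$$

*Step 3: ties.* Let $I=(\tau,\tau+\eta)$. Then $\bar f_*(\tau)=2\phi(u)\mathbf 1\{u\in I\}$, while

$$\bar f(\tau)=\sum_{j:\,x_j\in I}\phi(x_j)\Big(\mathbf 1\{0<\tau<u^{(j)}\}+\mathbf 1\{0<\tau+\eta<u^{(j)}\}\Big).$$

For almost every $\tau$,

$$\bar f(\tau)\ge\bar f_*(\tau)-C\eta\,\mathbf 1\{u\in I,\ 0<u<1\}. \tag{20}$$

To check this we may assume $u\in I$ and $0<u<1$, since otherwise $\bar f_*=0$. There are three cases.

* If $\tau\le0$ or $\tau+\eta\ge1$, then $\phi(u)\le\eta$, and there is nothing more to prove.
* Otherwise, if exactly one input lies in $I$, both of its indicators equal one.
* If at least two inputs lie in $I$, the first indicator equals one for each of them. Since $\phi$ is Lipschitz, two of these inputs contribute at least $2\phi(u)-C\eta$.

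It follows that

$$\mathcal K(f-f_*,\omega)\ge-C\eta^2q(\eta),\qquad q(\eta)=\mathbb E\Big[W\sum_a\omega_a\mathbf 1\{0<u_a<1,\ |z_a-u_a|<\eta\}\Big]. \tag{21}$$

The function $q$ is bounded.

*Step 4: strict gain.* Under $\mathbb E$, given the degree, the $u_a$ are independent and identically distributed. Their law gives positive mass to $(0,1)$, because $P$ is not integer. Choose $u_0\in(0,1)$ in its support, taking an atom if there is one in $(0,1)$. Let $I_0$ be the interval of length $w(u_0)/10$ centred at $u_0$.

The integrand of $\mathcal K(f,\omega-\omega^0)$ is nonnegative. Keep only the term $a=1$ of stars with four clauses and signs $(+,+,-,-)$, on the event

$$u_1,\dots,u_4\in I_0,\qquad |u_1+u_2-u_3-u_4|<\eta/2 .$$

Let $p(\eta)$ be the probability of this event for four independent copies of $u$. On it, $|z_1-u_1|<\eta/2$. For small $\eta$ we have $\omega_1-\omega_1^0\ge w(u_0)$, and Eq. (20) bounds the integral of $\bar f_1$ below by $c_1\eta$. Since $W\ge1$, Eqs. (19) and (21) give

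$$\kappa(m_1-m_0)\ge c_2\,\eta\,p(\eta)-C\eta^2q(\eta). \tag{22}$$

If $u_0$ is an atom, $p(\eta)$ stays bounded away from zero. The right side is then positive for small $\eta$.

Suppose instead that there is no atom in $(0,1)$. Since $u_a$ and $z_a$ are independent, dominated convergence gives $q(\eta)\to0$. Partition $[0,2]$ into $O(1/\eta)$ intervals $I'$ shorter than $\eta/2$. By Cauchy–Schwarz,

$$p(\eta)\ge\sum_{I'}\Pr\big(u_1,u_2\in I_0,\ u_1+u_2\in I'\big)^2\ge c_3\eta .$$

The right side of Eq. (22) is again positive for small $\eta$. Lemma 3 completes the proof. ∎

### C. The lower bound on the energy

**Theorem 4.** *Let $k\ge2$ and $\alpha>0$, and let $P$ be an $r$-step trial with finite Parisi parameters. Unless $P$ is an integer solution with $\lambda(P)\le1$, there is an $(r+1)$-step trial $Q$ such that*

$$\Phi(P)<\Phi(Q)\le e(\alpha).$$

*In particular, no such trial with non-integer fields attains the ground-state energy.*

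*Proof.* If no $(r+1)$-step trial has a larger value, then $P$ is a maximizer for the parameters $(y_1,\dots,y_r,Y)$, for every $Y>y$. By Lemma 2, $P$ is a solution, and the value $\rho_Y$ of $\rho$ on real $(r+1)$-step surveys is at most one. Appendix B shows that

$$\lambda(P)\le\sup_{Y>y}\rho_Y. \tag{23}$$

Thus $\lambda(P)\le1$, and $P$ is integer by Theorem 3. The inequality $\Phi(Q)\le e(\alpha)$ is Eq. (4). ∎

### D. An example outside the ensemble

Integer costs and a locally tree-like graph do not suffice for Theorems 3 and 4. The following example restates the half-integer phenomenon familiar from matchings, cf. Ref. [16].

Take a cubic graph on $n$ vertices with large girth and a perfect matching. Put a Boolean variable on each edge, with a unit clause requiring it to be false. At each vertex put a 3-clause requiring some incident variable to be true. A true variable costs 1 and satisfies at most two 3-clauses. The ground-state energy is therefore $n/2$, attained by the matching.

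The homogeneous cavity equations are $x=1-u$ and $u=\min(x,x)$, so all fields equal $\frac12$. The analogue of Eq. (3) is

$$\tfrac32n\min(1,2u)-2nx=n/2,$$

which is exact. This solution also has $\lambda=0$. A changed input $t$ becomes $1-\min(t,\frac12)\ge\frac12$ after one clause and one variable, and the next clause returns $\frac12$.

Here every lowered field is turned into a raised one, which a tie then blocks. In random $k$-SAT, the nonnegativity of $\mathcal A$ prevents this mechanism from stabilizing a solution.

## V. CONCLUSION

For random $k$-SAT with finitely many steps and finite Parisi parameters, the boundary of Ref. [1] cannot be pushed outward by admitting non-integer fields. Every solution that has them is unstable and strictly underestimates the energy. Nor can a linear analysis of other splittings push the boundary inward, since these add no spectrum above $\max(\rho_{\mathbb Z},\lambda)$.

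We have not shown that a stable solution is exact, and a distant trial may still do better. Instabilities in which states aggregate (type I in Ref. [1]) are covered by inserting trivial steps with parameters below $y$. They then contribute to $\rho_{\mathbb Z}$, which we have not estimated. We have also not treated XORSAT or infinite Parisi parameters. Finally, Theorems 1 and 4 show that every non-integer trial is strictly beaten by an integer trial with two more steps. We do not know whether one always suffices.

## APPENDIX A: POSITIVITY FORMULAE

We prove Lemma 1. Call a function of several arguments a *mixture* if it has the form $\int\prod_j\chi_z(\cdot_j)\,\pi(dz)$, with $0\le\chi_z\le1$ and $\pi\ge0$. Mixtures are preserved by products, by convergent series with nonnegative coefficients, and by averaging the arguments independently.

Put $F_l=1-e^{-y_lG_l}$. For $G=\min_jx_j$ and for $G=\frac12(|v|+|v'|-|v-v'|)$ we have, respectively,

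$$F_r=\int_0^1ye^{-yt}\prod_j\mathbf 1\{x_j>t\}\,dt,\qquad F_r=\int_{\mathbb R}ye^{-y|t|}\,\mathbf 1\{v/t>1\}\,\mathbf 1\{v'/t>1\}\,dt .$$

Both are mixtures. Equation (1) gives

$$G_{l-1}=-\frac1{y_l}\log(1-\mathsf E_lF_l),\qquad F_{l-1}=1-(1-\mathsf E_lF_l)^{y_{l-1}/y_l}\quad(l\ge2).$$

Both right sides are power series in $\mathsf E_lF_l$, with no constant term and with all other coefficients strictly positive. Hence every $G_l$ with $l<r$ is a mixture. For a clause the construction does not depend on the number of inputs. Setting all fields equal to one shows that the measures involved are finite, and that the last one has mass one.

To see that $\widehat P$ determines $P$, argue by induction on the number of steps. The integrals of $\mathbf 1\{x>t\}$, for almost every $t$, determine a law on $[0,1]$. Suppose that the integrals $\xi(\chi_z)$, for almost every $z$, determine a measure $\xi$. The next family contains all products $\xi(\chi_{z_1})\cdots\xi(\chi_{z_n})$, with strictly positive weights. Their expectations give all joint moments of the bounded variables $\int_A\xi(\chi_z)\,\pi(dz)$, where $A$ ranges over a countable generating algebra. These variables separate the points of a standard Borel space, so their joint law determines the law of $\xi$. This proves (a).

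For (b), Eq. (6) gives $X_l-V_l-V'_l=\widetilde G_l$. This is a mixture evaluated on the output surveys after $l$ draws, each of which depends only on its own system. With any further arguments fixed, it is a positive kernel. So is

$$W(X)=W(V)\,W(V')\exp\sum_{l<r}(y_{l+1}-y_l)\widetilde G_l,$$

as one sees by expanding the exponential. ∎

## APPENDIX B: EXPANSION AT LARGE PARISI PARAMETER

We prove Eq. (23). Choose $t$ uniformly in $[0,1]$. Let $\delta_Y$ be the law of the survey whose only random draw is from $\sigma_Y(t)$ at step $r+1$, minus the law of the constant survey $t$.

Fix an $n$-chain and its side fields. Averaging step $r+1$ for the four pairs of end surveys gives the energies $X+G_{11}$, $X+G_{10}$, $X+G_{01}$ and $X$, where $X=X(t,t')$ and

$$e^{-Y(X+G_{11})}=\sum_{i,j}e^{-Y\ell_{ij}},\qquad e^{-Y(X+G_{10})}=\sum_i\max_je^{-Y\ell_{ij}},\qquad e^{-Y(X+G_{01})}=\sum_j\max_ie^{-Y\ell_{ij}} .$$

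We have dropped the normalizations in Eq. (14). They contribute additive constants depending on one end only, which cancel in Eq. (11).

Each of the three corrections satisfies

$$|G|\le\frac1Y\sum_{\{\ell,\ell'\}}e^{-Y|\ell-\ell'|}, \tag{B1}$$

where the sum is over the six pairs of functions $\ell_{ij}$. Each difference $\ell-\ell'$ has a nonzero integer gradient. Uniformly in the $a_{ij}$, it follows that $|G|=O(1/Y)$, that $\iint|G|\,dt\,dt'=O(Y^{-2})$, and that a disc of radius $\varepsilon$ contributes $O(\varepsilon Y^{-2})$ to this integral.

By Eq. (5),

$$\Big|R(X+G)-R(X)-\mathsf E\big[We^{-yX}G\big]\Big|\le\big(e^{2y\|G\|_\infty}-1\big)\,\mathsf E\big[We^{-yX}|G|\big].$$

The end estimate bounds $We^{-yX}$ by $e^{4y}$ times a probability density independent of $t,t'$. The remainder therefore integrates to $O(Y^{-3})$, and for fixed $n$,

$$B(\delta_Y,L^n\delta_Y)=\kappa^n\,\mathbb E\iint We^{-yX}\,(G_{11}-G_{10}-G_{01})\,dt\,dt'+O(Y^{-3}). \tag{B2}$$

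We evaluate the integral at fixed side fields. Remove discs of radius $\varepsilon$ around the at most two points where three or more of the $\ell_{ij}$ are minimal. Away from the edges of the diagram (8), all corrections are exponentially small in $Y$.

Near an edge, let $d$ be the difference of the two competing functions, and put $\psi=Y^{-1}\log(1+e^{-Y|d|})$. Up to exponentially small errors:

* $G_{11}=-\psi$;
* $G_{10}=-\psi$ if the two functions differ in the index $i$, and $G_{10}=0$ otherwise;
* $G_{01}=-\psi$ if they differ in the index $j$, and $G_{01}=0$ otherwise.

The combination in Eq. (B2) thus vanishes along horizontal and vertical edges, and equals $\psi$ along $\Gamma$. The integral of $\psi$ over $d\in\mathbb R$ is $\pi^2/(6Y^2)$, and the weight $We^{-yX}$ is continuous in $(t,t')$. Let $Y\to\infty$ and then $\varepsilon\to0$. By Eq. (B1) and the end estimate, dominated convergence applies to the expectation, giving

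$$\lim_{Y\to\infty}Y^2B(\delta_Y,L^n\delta_Y)=\frac{\pi^2}6\,\kappa^n\,\mathbb E\int_\Gamma We^{-yX}\,dt .$$

The right side is within a factor $e^{4y}$ of $\pi^2\Lambda_n/6$. Equation (13) now yields

$$\Lambda_n\le e^{8y}\Lambda_0\Big(\sup_{Y>y}\rho_Y\Big)^n$$

for every $n$, which proves Eq. (23). ∎

## References

[1] A. Montanari, G. Parisi and F. Ricci-Tersenghi, *Instability of one-step replica-symmetry-broken phase in satisfiability problems*, J. Phys. A **37**, 2073 (2004); cond-mat/0308147.

[2] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997).

[3] R. Monasson, J. Phys. A **31**, 513 (1998).

[4] M. Weigt and A. K. Hartmann, Phys. Rev. E **63**, 056127 (2001); cond-mat/0011446.

[5] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[6] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[7] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

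[8] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[9] D. Panchenko, *The satisfiability threshold for random K-SAT and the zero-temperature Mézard–Parisi formula*, arXiv:2611.35973. See also *The Mézard–Parisi formula*, arXiv:2610.39545.

[10] J. Ding, A. Sly and N. Sun, Ann. of Math. **196**, 1 (2022).

[11] D. Achlioptas and F. Vorobyev, *The random k-SAT threshold*, arXiv:2612.21251.

[12] Z. Bartha, N. Sun and Y. Zhang, *Breaking of 1RSB in random MAX-NAE-SAT*, arXiv:1904.08891.

[13] D. Achlioptas and F. Vorobyev, *The random k-SAT threshold is at most the survey propagation prediction*, arXiv:2611.40512, Lemmas 7 and 8.

[14] H.-B. Chen, V. Issa and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, preprint (2025).

[15] S. Mertens, M. Mézard and R. Zecchina, Random Struct. Algorithms **28**, 340 (2006).

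[16] L. Zdeborová and M. Mézard, J. Stat. Mech. P05003 (2006).
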